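# THE CONVEX GEOMETRY OF PRIVATE OPTIMA AND EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem computes the pure privacy of a noisy argmax over a polytope, for log-concave noise, from the tangent cones of the polytope and a convex body attached to the noise. We prove that this formula is exact for every monotone map of the noisy scores. Such maps include maximizers over arbitrary compact sets, regularized optima, and equilibria of zero-sum games. We identify all noise densities for which the extension holds, a class strictly larger than the log-concave one. We then carry the formula to approximate privacy. For every log-concave noise and every polytope, a truncation of the body gives matching necessary and sufficient conditions for $(\varepsilon,\delta)$-privacy as $\delta\to0$ with $\varepsilon=o(\log(1/\delta))$. For Gaussian and generalized Gaussian noise we obtain the sharp leading constant on every monotone readout.

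## 1 INTRODUCTION

A differentially private algorithm (Dwork et al., 2006) often perturbs a vector of scores, solves a problem with the perturbed scores, and publishes the solution alone. The solution may be far more private than the scores. Anonymous (2027, Theorem 1) measured the gain exactly when the problem is linear maximization over a polytope, the noise is log-concave, and the guarantee is pure privacy.

Each of these conditions excludes natural mechanisms. Semidefinite programs, regularized problems and games have a continuum of solutions, each of which may have probability zero, so one cannot compare outputs one at a time. Mixtures of noise distributions need not be log-concave. For Gaussian noise, pure privacy is infinite and says nothing about the $(\varepsilon,\delta)$ guarantee. *We ask: how far does the tangent-cone formula extend, in the readout, in the noise, and in $\delta$?*

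### 1.1 Our Results

A map $\Phi:\mathbb R^m\to\mathbb R^m$ is *monotone* if $\langle\Phi(y)-\Phi(y'),y-y'\rangle\ge0$ for all $y,y'$. We study the mechanism $w\mapsto\Phi(w+Z)$. Let $X$ be its set of outputs, $T_x$ the tangent cone of their closed convex hull at $x$, and $h_A$ the support function of the set $A$ of allowed score shifts. All our results concern one functional of a set $K$:

$$\mu(K):=\sup_{x\in X}\ \sup_{z\in T_x\cap K}h_A(z).\tag{1}$$

Our main result is that $\varepsilon_{\rm exact}=\mu(B(Z))$ for every monotone $\Phi$, where $B(Z)$ is the privacy body of the noise (Theorem 1). No smoothness, boundedness or polyhedral structure is assumed, and $\Phi$ need not maximize anything. The formula holds on all monotone readouts precisely when it holds for releasing $w+Z$ itself, and every log-concave noise passes this test. The theorem of Anonymous (2027) is the case of the argmax over a polytope. Convexity of the fibers of $\Phi$ cannot replace monotonicity (Proposition 1).

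For approximate privacy, let $B_t$ consist of the gradients of the log-density at points where the density is at least $e^{-t}$. For every log-concave noise and every polytope, the least $\varepsilon$ at $\delta=e^{-t}$ is $\mu(B_t)$ in the regime $\varepsilon=o(t)$, up to factors $1+o(1)$ in $\varepsilon$ and in $t$ (Theorem 2). For generalized Gaussian noise the first-order asymptotics are exact on every monotone readout (Theorem 3). In particular, for $Z\sim\mathcal N(0,\sigma^2I)$,

$$\lim_{\delta\to0}\frac{\sigma\,\varepsilon(\delta)}{\sqrt{2\log(1/\delta)}}=\mu(\text{Euclidean unit ball}).$$

Two applications show opposite behavior. Maximizing over a smooth convex body gains no pure privacy over releasing the scores (Corollary 1). Publishing an equilibrium of a zero-sum game has a cost set by the rank of the game, however many actions it has (Theorem 4).

### 1.2 Related Work

The closest work is Anonymous (2027). We take from it the privacy body, the form of (1), the duality between normal translations and tangent cones, and the use of Markov's inequality for lower bounds. Its cone identity treats finitely many outputs and translates each cell by one vector. With a continuum of outputs the translation varies from cell to cell and distorts volume. Lemma 1, which controls this distortion, is our main new tool.

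Changing the noise while preserving the output is known as randomness alignment (Zhang & Kifer, 2017). Jacobian estimates and smoothing underlie objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012), which has recent variants by Cortild & Cartis (2026) and Watkins & Arora (2026). These works allow nonlinear changes of the objective and give sufficient conditions for privacy. We consider linear changes and prove equalities. Boob & Guzmán (2021) design private algorithms for saddle points and monotone variational inequalities. Zhu & Wang (2022) and Koskela et al. (2024) bound the approximate privacy of report noisy max by summing over candidates. The upper bound in Theorem 2 uses the same device.

The structure of Lebesgue measure along the fibers of a convex gradient was studied by Caravenna & Daneri (2010). One step in our proof of Lemma 1 uses the convex interpolation of prescribed normals of Azagra & Mudarra (2017). Proposition 1 adapts the Hopf fibration of $\mathbb R^3$ by skew lines (see Ovsienko & Tabachnikov, 2013).

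## 2 Preliminaries

We write $h_K(y)=\sup_{z\in K}\langle z,y\rangle$ and $|\cdot|$ for the Euclidean norm. A monotone map on $\mathbb R^m$ is locally bounded, and its set $\Omega$ of continuity points is Borel with Lebesgue-null complement (see Alberti & Ambrosio, 1999). Throughout, $\Phi^{-1}(S)$ means $\{y\in\Omega:\Phi(y)\in S\}$.

**Definition 1** (Monotone readout). For a monotone $\Phi$ and a noise vector $Z$ with a density, put $M(w)=\Phi(w+Z)$. The *output set* is $X=\operatorname{cl}\Phi(\Omega)$, and $Q=\operatorname{cl}\operatorname{conv}X$. For $x\in X$, the tangent cone is $T_x=\operatorname{cl}\operatorname{cone}(Q-x)$. Its polar is the normal cone $N_x=\{a:\langle a,q-x\rangle\le0\text{ for all }q\in Q\}$.

Any choice $\Phi(y)\in\arg\max_x\{\langle y,x\rangle-R(x)\}$ is monotone, for an arbitrary proper $R:\mathbb R^m\to(-\infty,\infty]$ for which maximizers always exist. This follows by adding the two optimality inequalities. Solution maps of monotone variational inequalities are monotone in the same way. For the argmax over a polytope, $X$ is its vertex set.

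**Definition 2** (Privacy). Let $A\subseteq\mathbb R^m$ be nonempty. For $\delta\in[0,1)$, let $\varepsilon(\delta)$ be the least $\varepsilon\ge0$ such that

$$\Pr[M(w)\in S]\le e^\varepsilon\Pr[M(w+d)\in S]+\delta$$

for all $w\in\mathbb R^m$, $d\in A$ and Borel $S$, or $\infty$ if there is none. Put $\varepsilon_{\rm exact}=\varepsilon(0)$.

Differential privacy is the case $A=-A$; allowing other sets also covers one-directional losses. *Per-score adjacency* is $A=\Delta[-1,1]^m$. We write $\mu_d$ for (1) with $A=\{d\}$, and an empty supremum is $0$.

## 3 Monotone Readouts

We begin with the condition on the noise.

**Definition 3** (Tail-determined noise). Let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,Z\rangle}$. The *privacy body* (Anonymous, 2027) is $B=B(Z)=-\operatorname{cl}\{\theta:\Lambda(\theta)<\infty\}$. We call $Z$ *tail-determined* if

$$\Pr[Z\in E]\le e^{h_B(b)}\Pr[Z+b\in E]$$

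for every Borel $E$ and every $b$ with $h_B(b)<\infty$.

Log-concave noise is tail-determined (Lemma A.3). Adding an independent bounded vector preserves both $B$ and the inequality, so the class also contains multimodal densities.

A *normal field* is a Borel map $a:X\to\mathbb R^m$ with $a(x)\in N_x$. Moving each input along a normal field preserves its output almost everywhere and never compresses volume.

**Lemma 1** (Expansion). *For every monotone $\Phi$, normal field $a$, Borel $S\subseteq X$ and Borel $\xi\ge0$,*

$$\int_{\Phi^{-1}(S)}\xi\big(y+a(\Phi(y))\big)\,dy\ \le\ \int_{\Phi^{-1}(S)}\xi(y)\,dy.\tag{2}$$

When everything is smooth and $a$ is the gradient of a convex function, the Jacobian determinant is at least one in absolute value. A general normal field is reached from convex gradients by countable gluing and pointwise limits, and both operations preserve (2) (Appendix B.1).

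**Theorem 1** (Exact privacy of monotone readouts). *For a noise vector $Z$ with a density, the following are equivalent.*

(a) *$Z$ is tail-determined.*

(b) *For every monotone $\Phi$ and every $A$,*
$$\varepsilon_{\rm exact}=\sup_{x\in X}\ \sup_{z\in T_x\cap B(Z)}h_A(z).$$

*Both hold for every log-concave $Z$. The inequality "$\ge$" in (b) holds whenever $0\in\operatorname{int}B(Z)$.*

For the upper bound, a normal field absorbs part of the shift at no cost by Lemma 1, and the noise pays for the rest. For the lower bound, the inputs whose outputs lie near $x$ are confined to a halfspace, whose probability decays under repeated shifts (Appendix B.2).

For a polytope, $T_x$ is the polar of the recession cone of the cell of $x$. This suggests a version of (1) for any map with convex fibers. That version is false by an unbounded factor.

**Proposition 1** (Convex fibers do not suffice). *Let $Z$ have density proportional to $e^{-|z|}$ on $\mathbb R^3$, and let $A=\{\pm e_3\}$. For every $\eta>0$ there is a smooth readout whose fibers are lines and which has $\varepsilon_{\rm exact}\ge\log(7/4)$. Yet $\mu(B(Z))$, computed with the polars of the recession cones of its fibers, is at most $\eta$.*

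## 4 Truncated Bodies

At positive $\delta$, the remote tails of the noise no longer matter. The following definition removes them from the body.

**Definition 4** (Truncated body). Let $Z$ have density $e^{-\phi}$ with $\phi$ closed and convex. For $t\in\mathbb R$,

$$B_t:=\{-\theta:\ \theta\in\partial\phi(z)\text{ for some }z\text{ with }\phi(z)\le t\}.$$

These sets need not be convex. They increase to a set between $\operatorname{int}B(Z)$ and $B(Z)$, by Anonymous (2027, Lemma A.1).

**Theorem 2** (Approximate privacy on polytopes). *Let $Z$ be log-concave, let $\Phi$ be the argmax over a polytope with at least two vertices, and let $A=-A$ be bounded and span $\mathbb R^m$. There is $C=C(Z,Q,A)$ such that, whenever*

$$t\ge C,\qquad C\sqrt{(\log t)/t}\le\eta\le\tfrac12,\qquad0\le\varepsilon\le\eta t/4,$$

*we have*

$$\varepsilon\ge(1+\eta)\,\mu\big(B_{(1+\eta)t}\big)\ \Longrightarrow\ M\text{ is }(\varepsilon,e^{-t})\text{-private}\ \Longrightarrow\ \varepsilon\ge(1-\eta)\,\mu\big(B_{(1-\eta)t}\big).$$

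The noise may be correlated, one-sided, or of different tail orders in different directions. The proof compares two convex functions of $w$: minus the log-probability that a vertex $v$ wins, and the least value of $\phi$ that makes $v$ win. Up to level $t$, the subgradients of the second are exactly $T_v\cap B_t$. The functions agree to $O(\log t)$ after small translations, and convexity transfers this agreement to their slopes (Appendix C.1).

For generalized Gaussian noise the truncated bodies are multiples of one set, and the restriction to polytopes can be lifted.

**Theorem 3** (Generalized Gaussian noise). *Let $K$ be compact and convex with $0\in\operatorname{int}K$. Let $p>1$, and let $Z$ have density proportional to $\exp(-h_{-K}(z)^p/p)$. For every monotone $\Phi$ and every $A$,*

$$\lim_{\delta\to0}\frac{\varepsilon(\delta)}{\big(p\log(1/\delta)\big)^{1-1/p}}=\mu(K).$$

*Moreover, $\varepsilon(\delta)\le\big((R+\mu(K))^p-R^p\big)/p$ whenever $R\ge0$ and $\Pr[h_{-K}(Z)>R]\le\delta$.*

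Gaussian noise $\mathcal N(0,\sigma^2I)$ is the case where $p=2$ and $K$ is the ball of radius $1/\sigma$. Here Lemma 1 is used for the lower bound as well, to show that the distinguishing events have probability above $\delta$ (Appendix C.2).

## 5 Smooth Bodies and Games

When the tangent cones cover $\mathbb R^m$, the readout disappears from (1).

**Corollary 1** (No amplification). *Let $Z$ be tail-determined. Suppose that $X$ meets $\operatorname{int}Q$, or that $\Phi$ is the argmax over a compact convex body with a unique supporting hyperplane at each boundary point. Then $M$ has the same pure privacy as the release of $w+Z$, for every $A$.*

Thus neither normalizing a noisy vector nor projecting it onto a convex body improves its worst-case pure privacy.

Games behave differently. Let $G\in\mathbb R^{n\times n}$ be public, and let the $2n$ actions carry private rewards. For $y=(y_1,y_2)\in\mathbb R^{2n}$, let $\Phi(y)$ be any equilibrium $(u,v)$ in mixed strategies of

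$$\max_u\min_v\ \langle u,Gv\rangle+\langle y_1,u\rangle-\langle y_2,v\rangle.$$

Let $k-1$ be the rank of the bilinear form $G$ restricted to vectors with coordinate sum zero.

**Theorem 4** (Private equilibria). *Let $k\le n/2$ and let adjacency be per-score.*

(a) *For iid Laplace, exponential or Gumbel noise of scale $1/\lambda$, we have $\varepsilon_{\rm exact}=4k\lambda\Delta$.*

(b) *For noise $\mathcal N(0,\sigma^2I)$, as $\delta\to0$,*
$$\varepsilon(\delta)\sim\frac{4\Delta}{\sigma}\sqrt{k\,(1-k/n)\log(1/\delta)}.$$

Releasing the rewards costs $2n\lambda\Delta$ with Laplace noise and has infinite cost with the other two distributions in (a). For $k\ge2$ the equilibrium map has a nonzero skew-symmetric derivative on an open set (Appendix D). It is therefore not a gradient, and this example needs Theorem 1 beyond maximization.

## 6 Discussion

The tangent-cone formula rests on monotonicity. Neither the finiteness of the output set nor the presence of an objective is needed.

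Three limits remain. First, the data enter through a linear shift, so changes in the curvature of an objective are not covered. Second, the scores are unrestricted; on a bounded score domain only our upper bounds apply. Third, the matching bounds of Section 4 are asymptotic in $\delta$, with thresholds that depend on the instance. We do not determine the privacy profile at a fixed moderate $\delta$.

## A Monotone Maps, Normal Fields and the Noise

**Lemma A.1.** *If $y\in\Omega$ and $\langle x-\Phi(y'),y-y'\rangle\ge0$ for all $y'\in\Omega$, then $x=\Phi(y)$. Consequently $\Phi(y+a)=\Phi(y)$ whenever $y,\,y+a\in\Omega$ and $a\in N_{\Phi(y)}$.*

*Proof.* Since $\Omega$ is dense, we may let $y'\to y$ in $\Omega$ with $(y'-y)/|y'-y|$ tending to any unit vector $u$. Then $\langle x-\Phi(y),u\rangle\le0$ for every $u$, which proves the first claim. Apply it at $y+a$, using

$$\langle\Phi(y)-\Phi(y'),y+a-y'\rangle\ge\langle\Phi(y)-\Phi(y'),a\rangle\ge0.\qquad\square$$

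**Lemma A.2.** (a) *If $\Gamma\subseteq X\times\mathbb R^m$ is closed with nonempty convex sections $\Gamma_x$, then the Euclidean projection of a fixed $q$ onto $\Gamma_x$ is Borel in $x$.*

(b) *Let $K$ be closed and convex with $0\in\operatorname{int}K$ and $\mu_d(K)<\infty$. Some normal field satisfies $h_K(d-a(x))\le\mu_d(K)$ for all $x\in X$.*

*Proof.* (a) Closedness makes $\operatorname{dist}(q,\Gamma_x)$ lower semicontinuous in $x$. The projection is $q-\frac12\nabla_q\operatorname{dist}(q,\Gamma_x)^2$, and the gradient is a limit of Borel difference quotients.

(b) The interior of $K$ meets the relative interior of $T_x$. By Rockafellar (1970, Corollary 16.4.1),

$$h_{K\cap T_x}(d)=\min_{a\in N_x}h_K(d-a).$$

Thus $\Gamma=\{(x,a):a\in N_x,\ h_K(d-a)\le\mu_d(K)\}$ has nonempty convex sections. It is closed because $x\mapsto N_x$ has a closed graph and $h_K$ is lower semicontinuous. Apply (a) with $q=0$. $\square$

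We use the standard fact that a log-concave density $e^{-\phi}$ satisfies

$$\phi(z)\ge c_0|z|-C_0\tag{A.1}$$

for some $c_0,C_0>0$.

**Lemma A.3.** *Log-concave noise is tail-determined. If $Z$ has a density and is tail-determined, then $0\in\operatorname{int}B$, and $Z$ has a Borel density $f$ with*

$$f(z)\le e^{h_B(b)}f(z-b)\quad\text{for all }z\text{ and all }b\text{ with }h_B(b)<\infty.\tag{A.2}$$

*Proof.* Let $Z$ have density $e^{-\phi}$ with $\phi$ closed and convex, and let $\phi^*$ be its conjugate. If $\phi^*(\theta)<\infty$ and $0<s<1$, then

$$\langle s\theta,z\rangle-\phi(z)\le s\phi^*(\theta)-(1-s)\phi(z).$$

By (A.1), $\Lambda(s\theta)<\infty$, and hence $-\theta\in B$. Therefore

$$\phi(z-b)=\sup_\theta\{\langle\theta,z-b\rangle-\phi^*(\theta)\}\le\phi(z)+h_B(b),$$

and integration gives Definition 3.

Now let $Z$ be tail-determined. If $0\notin\operatorname{int}B$, some $b\ne0$ has $h_B(b)=0$. Then $\Pr[Z\in E]\le\Pr[Z\in E-jb]\to0$ for every bounded $E$, which is impossible. Finally, define $f(z)$ as the lower limit of the averages of a density over the balls of radius $1/j$ around $z$. This is a density by Lebesgue's differentiation theorem. Definition 3 applied to these balls gives (A.2). $\square$

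## B Proofs for Section 3

### B.1 Expansion

*Proof of Lemma 1.* We establish closure properties, treat convex gradients, and then build every normal field from them. Write $\Psi(y)=y+a(\Phi(y))$. Call a normal field $a$ *good on* a Borel set $S\subseteq X$ if

$$\int_{\Phi^{-1}(S)}\xi\circ\Psi\le\int_{\mathbb R^m}\xi\qquad\text{for all Borel }\xi\ge0.$$

It suffices to test continuous compactly supported $\xi$. Monotone convergence then gives indicators of open sets, and outer regularity gives those of Borel sets.

*Step 1: closure properties.* Suppose $a$ is good on $S$. Testing the indicator of $\mathbb R^m\setminus\Omega$ shows that $\Psi(y)\in\Omega$ for almost every $y\in\Phi^{-1}(S)$. By Lemma A.1, $\Psi(y)\in\Phi^{-1}(S)$ for these $y$. Replacing $\xi$ by $\xi\mathbf 1_{\Phi^{-1}(S)}$ yields (2).

Goodness passes to Borel subsets. By summing (2) over disjoint sets, it also passes to countable unions. It is automatic when $\Phi^{-1}(S)$ is null. By Fatou's lemma with continuous $\xi$, it passes to pointwise limits of normal fields.

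*Step 2: convex gradients.* Suppose a convex $H:\mathbb R^m\to\mathbb R$ is differentiable at every $x\in S$ with $\nabla H(x)=a(x)$. We show that $a$ is good on $S$. Take smooth probability densities $\rho_j$ supported in the ball of radius $1/j$, and put

$$\Phi_j=\Phi*\rho_j+\tfrac1j\,\mathrm{id},\qquad H_j=H*\rho_j,\qquad\Psi_j=\mathrm{id}+\nabla H_j\circ\Phi_j.$$

Both $\Phi*\rho_j$ and $\nabla H_j$ are smooth and monotone. Hence

$$\langle\Psi_j(y)-\Psi_j(y'),\Phi_j(y)-\Phi_j(y')\rangle\ge|y-y'|^2/j,$$

and $\Psi_j$ is injective.

Its derivative is $I+PJ$, where $P=\nabla^2H_j(\Phi_j)$ is symmetric positive semidefinite and $J=D\Phi_j$ satisfies $\langle Ju,u\rangle\ge0$. The matrix $W=I+P^{1/2}JP^{1/2}$ has the same determinant as $I+PJ$. Since $\langle Wu,u\rangle\ge|u|^2$, all singular values of $W$ are at least one. Thus $|\det D\Psi_j|\ge1$, and a change of variables gives $\int\xi\circ\Psi_j\le\int\xi$.

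For $y\in\Phi^{-1}(S)$ we have $\Phi_j(y)\to x:=\Phi(y)$. Subgradients of $H$ at points tending to $x$ converge to $\nabla H(x)$ (Rockafellar, 1970, Corollary 24.5.1). Hence $\Psi_j(y)\to\Psi(y)$, and Fatou's lemma completes the step.

*Step 3: projected constants.* Let $\Pi_x$ be the projection onto $N_x$. We show that $x\mapsto\Pi_xq$ is good on $X$ for each fixed $q$. Take $(q_i)_{i\ge1}$ dense in the unit ball, and for $s>0$ put

$$a(x)=\Pi_xq+s\sum_i2^{-i}\Pi_xq_i.$$

This is a normal field by Lemma A.2(a), and it depends on $x$ only through $N_x$. The vectors $\Pi_xq_i$ have the same span as $N_x$, so $\dim N_x$ is Borel in $x$. We claim that for $x,x'\in X$,

$$\dim N_x=\dim N_{x'}\ \text{ and }\ \langle a(x),x'-x\rangle=0\quad\Longrightarrow\quad a(x)=a(x').\tag{B.1}$$

Each term of $a(x)$ pairs nonpositively with $x'-x$, so all these pairings vanish. Hence $N_x\perp x'-x$, which gives $N_x\subseteq N_{x'}$. The dimensions agree, so the spans agree and $N_{x'}\perp x'-x$ as well. Therefore $N_{x'}=N_x$, proving (B.1).

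Apply Lusin's theorem to the image of a standard Gaussian measure under $\Phi$. Apart from a set with null preimage, $X$ is a countable union of compact sets $S$ on which $a$ is continuous and $\dim N_x$ is constant. For such an $S$, following Azagra & Mudarra (2017), put

$$H(u)=\max_{x\in S}\langle a(x),u-x\rangle.$$

At $x'\in S$ the maximum is $0$. By (B.1), every maximizer $x$ has $a(x)=a(x')$. By Danskin's theorem, $\partial H(x')$ is the convex hull of the slopes of the maximizers, so $\nabla H(x')=a(x')$. Steps 2 and 1 show that $a$ is good on $X$. Now let $s\downarrow0$.

*Step 4: all normal fields.* Given $a$, obtain $r_j(x)$ by rounding the coordinates of $a(x)$ down to multiples of $1/j$. Put $a_j(x)=\Pi_xr_j(x)$. Since $r_j$ takes countably many values, Steps 3 and 1 show that $a_j$ is good on $X$. Also $|a_j-a|\le|r_j-a|\to0$. Thus $a$ is good on $X$, and Step 1 gives (2) for every $S$. $\square$

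### B.2 Exact Privacy

The lower bounds in Theorems 1 and 3 use the same events.

**Lemma B.1.** *Let $K$ be closed and convex with $0\in\operatorname{int}K$, and let $\nu<\mu_d(K)$. There are $z\in\operatorname{int}K$ with $\langle z,d\rangle>\nu$, a constant $c$, and a Borel set $S$ such that $\Phi^{-1}(S)$ has positive measure and lies in $\{y:\langle z,y\rangle\le c\}$.*

*Proof.* Choose $x\in X$ and a point of $T_x\cap K$ whose pairing with $d$ exceeds $\nu$. Shrink it into $\operatorname{int}K$. The cone generated by $\operatorname{relint}Q-x$ is dense in $T_x$. A small perturbation therefore gives $z=s(q-x)\in\operatorname{int}K$ with $s>0$, $q\in\operatorname{relint}Q$ and $\langle z,d\rangle>\nu$.

Since $\operatorname{relint}Q\subseteq\operatorname{conv}\Phi(\Omega)$, there are $r>0$ and finitely many $y_i\in\Omega$ such that $\operatorname{conv}\{\Phi(y_i)\}$ contains the $r$-neighborhood of $q$ in $\operatorname{aff}Q$. Let $S=\{x'\in X:|x'-x|<r\}$. Some continuity point is mapped into $S$, so $\Phi^{-1}(S)$ has positive measure.

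For $y\in\Phi^{-1}(S)$, monotonicity and boundedness of $S$ give

$$\langle y,\Phi(y_i)-\Phi(y)\rangle\le\langle y_i,\Phi(y_i)-\Phi(y)\rangle\le c'$$

with $c'$ independent of $y$ and $i$. The point $q+\Phi(y)-x$ is a convex combination of the $\Phi(y_i)$. Averaging gives $\langle y,q-x\rangle\le c'$, so we take $c=sc'$. $\square$

*Proof of Theorem 1.* We prove the lower bound, the upper bound and the converse in turn. Note that $\mu=\sup_{d\in A}\mu_d$.

Assume $0\in\operatorname{int}B$ and $\varepsilon:=\varepsilon_{\rm exact}<\infty$. Fix $d\in A$ and $\nu<\mu_d(B)$, and apply Lemma B.1 with $K=B$. The function $P(w)=\Pr[M(w)\in S]$ integrates to the measure of $\Phi^{-1}(S)$, so $P(w)>0$ for some $w$. Since $z\in\operatorname{int}B$, we have $\Lambda(-z)<\infty$. Privacy applied $j$ times and Markov's inequality give

$$e^{-j\varepsilon}P(w)\le P(w+jd)\le\exp\big(c-\langle z,w\rangle-j\langle z,d\rangle+\Lambda(-z)\big).$$

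Letting $j\to\infty$ shows that $\varepsilon>\nu$. Hence $\varepsilon_{\rm exact}\ge\mu(B)$.

Assume (a). By Lemma A.3 the lower bound applies. If $\mu(B)<\infty$, fix $d\in A$ and take the field $a$ of Lemma A.2(b) for $K=B$. Use (A.2) with $b=d-a(\Phi(y))$, and then Lemma 1:

$$\begin{aligned}\int_{\Phi^{-1}(S)}f(y-w)\,dy&\le e^{\mu(B)}\int_{\Phi^{-1}(S)}f\big(y+a(\Phi(y))-w-d\big)\,dy\\&\le e^{\mu(B)}\int_{\Phi^{-1}(S)}f(y-w-d)\,dy.\end{aligned}\tag{B.2}$$

This holds for all $w$ and $S$, and proves (b).

Conversely, for $\Phi=\mathrm{id}$ and $A=\{b\}$, statement (b) gives $\varepsilon_{\rm exact}=h_B(b)$, which implies (a). The log-concave case is Lemma A.3. $\square$

### B.3 Skew Lines

*Proof of Proposition 1.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and put $g(x)=i\eta x/\sqrt{\eta^2+|x|^2}$. For fixed $t$, the map $x\mapsto x+tg(x)$ commutes with rotations. It sends the circle of radius $r$ onto the circle of squared radius $r^2+t^2\eta^2r^2/(\eta^2+r^2)$. It is therefore a diffeomorphism of the plane, with Jacobian

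$$J(x,t)=1+\frac{t^2\eta^4}{(\eta^2+|x|^2)^2}.$$

Let the readout send $(x+tg(x),t)$ to $x$. Its fibers are lines with directions $(g(x),1)$.

The body is the unit ball. A vector $z$ of the body orthogonal to $(g(x),1)$ has $|z_3|\le|g(x)|<\eta$, which bounds the formula. On the other hand, the output density $\int J(x,t)f\big((x+tg(x),t)-w\big)\,dt$ is continuous in $x$ by dominated convergence. At $x=0$ and $w=se_3$ it is a fixed multiple of

$$\int(1+t^2)e^{-|t-s|}\,dt=2(3+s^2).$$

Comparing $s=2$ with $s=1$ gives the ratio $7/4$. $\square$

## C Proofs for Section 4

### C.1 Polytopes

Under the assumptions of Theorem 2, $h_A$ is a norm. Let $\|\cdot\|$ be its dual norm, so that $\|d\|\le1$ on $A$. For a closed proper convex $F$ that is bounded below, put

$$s_F(\tau)=\sup\{h_A(\theta):\theta\in\partial F(w),\ F(w)\le\tau\}.$$

**Lemma C.1.** *If $s_F(\tau)<L<\infty$ and $F(w)+L\|b\|\le\tau$, then $F(w+b)\le F(w)+L\|b\|$.*

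*Proof.* The function $F+L\|\cdot-w-b\|$ attains its minimum at some $u$. The minimum is at most $F(w)+L\|b\|$, so $F(u)\le\tau$. If $u\ne w+b$, the subdifferential sum rule gives $\theta\in\partial F(u)$ with $h_A(\theta)=L$, a contradiction. So $u=w+b$. $\square$

*Proof of Theorem 2.* We identify the slopes of one convex function and transfer them to a second. Fix a vertex with cones $T$ and $N$, and put

$$g(w)=-\log\Pr[w+Z\in N],\qquad I(w)=\inf\{\phi(z):w+z\in N\}.$$

The vertex wins with probability $e^{-g(w)}$, which is continuous in $w$ and log-concave (Prékopa, 1973). By (A.1), the infimum defining $I$ is attained when finite, and $\{I\le\tau\}=N-\{\phi\le\tau\}$ is closed. Both functions are thus closed, proper, convex and bounded below. Constants below depend only on $Z,Q,A$, and $t$ is large.

*Step 1: the slopes of $I$.* We claim that

$$\{\theta\in\partial I(w):I(w)\le\tau\}=T\cap B_\tau.\tag{C.1}$$

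Let $\theta\in\partial I(w)$, and let $z$ attain $I(w)\le\tau$. Since $I$ is nonincreasing along $N$, we have $\theta\in T$. For every $z'$,

$$\phi(z')\ge I(w+z-z')\ge\phi(z)-\langle\theta,z'-z\rangle,$$

so $\theta\in B_\tau$.

Conversely, let $\theta\in T$ and $-\theta\in\partial\phi(z)$ with $\phi(z)\le\tau$. If $w'+z'\in N$, then

$$\phi(z')\ge\phi(z)-\langle\theta,z'-z\rangle\ge\phi(z)+\langle\theta,w'+z\rangle.$$

Hence $I(-z)=\phi(z)$ and $\theta\in\partial I(-z)$. This proves (C.1). Thus $\mu(B_\tau)$ is the maximum of $s_I(\tau)$ over the vertices.

*Step 2: comparison of values.* Fix $u\in\operatorname{int}N$ with $\|u\|=1$. We show that there is $\zeta=C_1\log t$ such that, for both orderings $(F,F')$ of the pair $g,I$,

$$F'(w+u/t)\le F(w)+\zeta\qquad\text{whenever }F(w)\le2t.\tag{C.2}$$

On the event $w+Z\in N$ we have $\phi(Z)\ge I(w)$. By (A.1),

$$e^{-g(w)}\le e^{-(1-1/t)I(w)}\int e^{-\phi/t}\le O(t^m)\,e^{-(1-1/t)I(w)}.$$

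If $g(w)\le2t$, this gives first $I(w)\le O(t)$ and then $I(w+u/t)\le I(w)\le g(w)+O(\log t)$.

For the other ordering, let $z$ attain $I(w)\le2t$. Then $|z|=O(t)$ by (A.1). Fix a ball $U$ on which $\phi$ is bounded, and consider $z'\in(1-s)z+sU$ with $s=c_1/t^2$. For a small enough constant $c_1$ we have $u+t(z'-z)\in N$, and therefore $w+u/t+z'\in N$. Convexity and (A.1) give $\phi(z')\le I(w)+O(1)$. These $z'$ fill a volume of order $t^{-2m}$, so $g(w+u/t)\le I(w)+O(\log t)$.

*Step 3: comparison of slopes.* Put $\kappa=\eta/2$. For large $C$ we have $\kappa^2t\ge4\zeta+4$, and in particular $\zeta+2\le\kappa t/2$. We claim that, for both orderings,

$$\tau+\kappa t\le2t,\quad s_{F'}(\tau+\kappa t)<t\quad\Longrightarrow\quad s_F(\tau)\le(1+\kappa)\,s_{F'}(\tau+\kappa t).\tag{C.3}$$

Take $s_{F'}(\tau+\kappa t)<L<t$ and $r=\kappa t/(2L)$. Let $F(w)\le\tau$ and $\|b\|\le r$. Apply (C.2), and then Lemma C.1 to $F'$ at $w+u/t$ with displacement $b-2u/t$:

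$$F'(w+b-u/t)\le F(w)+\zeta+Lr+2\le\tau+\kappa t.$$

The last inequality verifies the hypothesis of that lemma. Now (C.2) in the opposite order gives

$$F(w+b)\le F(w)+Lr+2\zeta+2\le F(w)+(1+\kappa)Lr.$$

Every $\theta\in\partial F(w)$ therefore has $h_A(\theta)\le(1+\kappa)L$. Letting $L$ decrease proves (C.3).

*Step 4: sufficiency.* Suppose $\varepsilon\ge(1+\eta)\mu(B_{(1+\eta)t})$. By (C.1) and (C.3), $s_g((1+\kappa)t)\le\varepsilon$ at every vertex. Let $n$ be the number of vertices; for large $C$, $\log n<\eta t/4$. Fix $w$ and $d\in A$. The vertices with $g(w)>t+\log n$ have total probability at most $e^{-t}$. At every other vertex $g(w)+\varepsilon<(1+\kappa)t$, and Lemma C.1 with $L\downarrow\varepsilon$ gives $g(w+d)\le g(w)+\varepsilon$. This proves $(\varepsilon,e^{-t})$-privacy.

*Step 5: necessity.* Suppose $M$ is $(\varepsilon,e^{-t})$-private. If $g(w)\le(1-\kappa)t$ and $d\in A$, then

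$$(1-e^{-\kappa t})\,e^{-g(w)}\le e^\varepsilon e^{-g(w+d)}.$$

Since $\langle\theta,d\rangle\le g(w+d)-g(w)$ for $\theta\in\partial g(w)$, we obtain $s_g((1-\kappa)t)\le\varepsilon+2e^{-\kappa t}<t$. By (C.3) and (C.1),

$$\varepsilon\ge(1-\kappa)\,\mu(B_{(1-\eta)t})-2e^{-\kappa t}.$$

For nonzero $\theta\in T$ with $|\theta|<c_0$, the function $\phi+\langle\theta,\cdot\rangle$ has a minimizer, so $\theta\in B_\tau$ for all large $\tau$. Hence $\mu(B_{(1-\eta)t})$ is bounded below by a positive constant. For large $C$ this gives $2e^{-\kappa t}\le\kappa\,\mu(B_{(1-\eta)t})$, which finishes the proof. $\square$

### C.2 Generalized Gaussian Noise

*Proof of Theorem 3.* The upper bound truncates (B.2), and the lower bound follows one event along a chain of shifts. Write $\gamma=h_{-K}$, which is sublinear and positive away from the origin. Let $f$ be the density, and put $r=(p\log(1/\delta))^{1/p}$. By homogeneity, $\gamma(Z)$ has density proportional to $s^{m-1}e^{-s^p/p}$, so

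$$-\log\Pr[\gamma(Z)\ge R]\sim R^p/p\qquad(R\to\infty).\tag{C.4}$$

Suppose $\mu:=\mu(K)<\infty$ and fix $d\in A$. Lemma A.2(b) gives a normal field with $\gamma(a-d)=h_K(d-a)\le\mu$. If $\gamma(z)\le R$, then

$$f(z)\le e^{((R+\mu)^p-R^p)/p}f(z+a(x)-d)\qquad\text{for all }x\in X.$$

Use this in (B.2) on the set $\gamma(y-w)\le R$, whose complement has probability at most $\delta$. This proves the bound at finite $\delta$. By (C.4) we may take $R\sim r$, so $\limsup\varepsilon(\delta)/r^{p-1}\le\mu$.

For the lower bound, fix $d\in A$ with $\mu_d:=\mu_d(K)>0$, and let $0<\nu<\mu_d$. Compactness of $K$ makes $\mu_d$ finite. Take $z,c,S$ from Lemma B.1 and put $P_j=\Pr[M(jd)\in S]$. On this event $\gamma(Z)\ge\langle-z,Z\rangle\ge j\nu-c$ almost surely. Hence

$$-\log P_j\ge(1-o(1))(j\nu)^p/p\qquad(j\to\infty).\tag{C.5}$$

Next take a normal field with $\gamma(a-d)\le\mu_d$, and a bounded Borel $E\subseteq\Phi^{-1}(S)$ of positive measure. Lemma 1 for the field $ja$ gives

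$$P_j\ge\int_Ef\big(y+j(a(\Phi(y))-d)\big)\,dy\ge c_2\,e^{-(C_2+j\mu_d)^p/p},\tag{C.6}$$

with $c_2,C_2>0$ independent of $j$.

Fix $0<\alpha<\beta<1$, and put $j_1=\lfloor\alpha r/\mu_d\rfloor$ and $j_2=\lfloor\beta r/\mu_d\rfloor$. For small $\delta$, (C.6) gives $P_j\ge2\delta$ for all $0\le j\le j_2$. Privacy then gives $P_j\le2e^{\varepsilon(\delta)}P_{j+1}$. Multiply these inequalities, and use (C.6) at $j_1$ and (C.5) at $j_2$:

$$\varepsilon(\delta)+\log2\ge\frac{\log P_{j_1}-\log P_{j_2}}{j_2-j_1}\ge r^{p-1}\mu_d\left(\frac{(\beta\nu/\mu_d)^p-\alpha^p}{p(\beta-\alpha)}-o(1)\right).$$

Divide by $r^{p-1}$ and let $\delta\to0$. Then let $\nu\uparrow\mu_d$, and finally $\alpha,\beta\to1$. This gives $\liminf\varepsilon(\delta)/r^{p-1}\ge\mu_d$. Take the supremum over $d\in A$. $\square$

## D Proofs for Section 5

*Proof of Corollary 1.* By Theorem 1 for $\Phi$ and for the identity, it suffices to show that the tangent cones cover $\mathbb R^m$. At an interior point of $Q$ the cone is all of $\mathbb R^m$.

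In the second case, $Q$ is the given body, because their support functions agree on the dense set $\Omega$. For $z\ne0$, take $y_j\to-z$ in $\Omega$. A subsequence of $\Phi(y_j)$ converges to some $x\in X$ that maximizes $\langle-z,\cdot\rangle$ over $Q$. By smoothness $N_x=\mathbb R_+(-z)$, so $z\in T_x$. $\square$

*Proof of Theorem 4.* We check monotonicity, determine the largest supports, and evaluate (1).

A pair $(u,v)$ is an equilibrium exactly when $u$ maximizes $\langle y_1+Gv,\cdot\rangle$ and $v$ maximizes $\langle y_2-G^\top u,\cdot\rangle$ over the simplex. Add these optimality inequalities at two inputs. The terms in $G$ cancel, and $\langle x-x',y-y'\rangle\ge0$ for any equilibria $x$ at $y$ and $x'$ at $y'$. So $\Phi$ is monotone, and by Lemma A.1 the equilibrium is unique on $\Omega$. Each pair of pure actions is strictly dominant on an open set of inputs. Hence $Q$ is the product of the two simplices.

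If $u$ has support $I$, then $y_1+Gv$ is constant on $I$. Modulo constant vectors, $Gv$ ranges in an affine space of dimension $k-1$. So $y_1|_I$ lies in a fixed affine subspace of $\mathbb R^I$ of dimension at most $k$, and such inputs form a null set when $|I|>k$. The same holds for $v$. Since $\Phi$ is continuous on $\Omega$ and a bound on the support size is a closed condition, both supports have size at most $k$ throughout $X$.

To attain this bound, choose $I,J$ of size $k$ such that $G$ pairs the sum-zero vectors supported on $I$ and on $J$ nondegenerately. They are obtained by adjoining the index $1$ to the rows and columns of a largest nonsingular submatrix of $(G_{ij}-G_{i1}-G_{1j}+G_{11})_{i,j\ge2}$. Let $u,v$ have supports $I,J$. Let $s,s'$ vanish on $I,J$ respectively and be positive elsewhere. For $\alpha,\beta\in\mathbb R$, the pair $(u,v)$ is an equilibrium at

$$y_1=\alpha\mathbf 1-Gv-s,\qquad y_2=\beta\mathbf 1+G^\top u-s'.$$

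This affine parametrization has $2(k-1)+2+2(n-k)=2n$ parameters. It is injective: by nondegeneracy, $y_1|_I$ determines $v,\alpha$ and $y_2|_J$ determines $u,\beta$, and then $s,s'$ are determined. Its image is therefore open and meets $\Omega$, so some point of $X$ has both supports of size $k$. On this image $\langle x-x',y-y'\rangle=0$, which gives the skew-symmetric derivative mentioned in Section 5.

At $(u,v)$, the tangent cone consists of the pairs $(z_1,z_2)$ in which each block sums to zero and is nonnegative off the corresponding support. Each block thus has at most $k$ negative entries. Its $\ell_1$ norm is twice their total absolute value $\tau$. Also $h_A=\Delta\|\cdot\|_1$.

(a) The moment generating functions give the body $[-\lambda,\lambda]^{2n}$ for Laplace noise and $[-\lambda,\infty)^{2n}$ for the other two. Hence $\tau\le k\lambda$ in each block. Equality holds with $-\lambda$ on a support of size $k$ and $\lambda$ on $k$ other coordinates. Theorem 1 gives $4k\lambda\Delta$.

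(b) If a nonzero block $z_i$ has $j\le k$ negative entries, Cauchy–Schwarz gives $|z_i|^2\ge\tau^2/j+\tau^2/(n-j)$. Since $k\le n/2$, it follows that $\tau\le|z_i|\sqrt{k(1-k/n)}$. Equality holds for blocks that are constant on a support of size $k$ and on its complement. On the ball $K$ of radius $1/\sigma$, the maximum of $|z_1|+|z_2|$ is $\sqrt2/\sigma$. Thus

$$\mu(K)=\frac{2\Delta}{\sigma}\sqrt{2k(1-k/n)},$$

and Theorem 3 with $p=2$ gives the claim. $\square$
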